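# Optimal Learning Rate Schedules for the Shuffling Momentum Gradient Algorithm in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shuffling Momentum Gradient (SMG) algorithm mixes each stochastic gradient with the average gradient of the preceding epoch, which receives a weight $\beta\in[0,1)$. Tran, Tran-Dinh and Nguyen proved the rates $O(n^{-1/3}T^{-2/3})$ and $\tilde O(1/(nT^2))$ for $T$ epochs on convex and strongly convex sums of $n$ functions, with epoch learning rates $0<\eta_t\le\alpha\eta_{t-1}$. We study how far the choice of schedule can improve these results.

For nonnegative schedules, $\alpha\ge1$ and large $T$, the optimal errors have orders $(\Lambda/(nT^2))^{1/3}$ and $\Lambda/(nT^2)$, where $\Lambda=(1-\beta)^2\max\{1-\beta,\alpha^{-2}\}$. Oscillating schedules therefore beat all non-increasing ones by an unbounded factor as $\beta\to1$. The lower bounds hold even for schedules that know every future permutation. The strongly convex one assumes a condition number $\kappa=L/\mu\ge8/(1-\beta)$ and $\eta_t\le1/(4\mu)$.

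For predetermined schedules of either sign, with $|\eta_t|\le1/(2L)$ and $\kappa$ large enough, a threshold appears. The optimal strongly convex last-iterate error is $\Theta(T^{-2})$ for $\beta<1/2$ and $\exp(-\Theta_\beta(\sqrt{T/\kappa}))$ for $\beta>1/2$. At $\beta=1/2$ its order lies between $T^{-3}$ and $T^{-2}$.

## 1 Introduction

This paper concerns the finite-sum problem
$$
\min_{w\in\mathbb R^d}\Big\{F(w):=\frac1n\sum_{i=1}^n f(w;i)\Big\},\tag{1}
$$
whose components are convex and $L$-smooth. We write $D$ for a bound on the initial distance to a minimizer and $\sigma^2$ for a bound on the variance of the component gradients there.

**Shuffling gradient methods.** A shuffling method processes each component once per epoch, usually in a fresh random order. Its classical rates after $T$ epochs are $O(n^{-1/3}T^{-2/3})$ for convex $F$ and $\tilde O(1/(nT^2))$ for $\mu$-strongly convex $F$ [3, 4].

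**Shuffling momentum.** SMG [1] moves along a combination of the current gradient, with weight $1-\beta$, and an *anchor*, with weight $\beta$. The anchor is the average of the previous epoch's gradients. Tran, Tran-Dinh and Nguyen [2] showed that SMG attains both classical rates under the growth condition $\eta_t\le\alpha\eta_{t-1}$, which they regard as a mild technical requirement. Their bounds deteriorate as $\alpha$ and $\beta$ increase. For instance, the noise term of their convex bound is proportional to $(1+\alpha\beta)/(1-\beta)$. This leaves open whether the anchor helps and whether the restrictions on the schedule cost anything.

**Contributions.** We answer both questions for $n\ge3$ and learning rates that are constant within each epoch.

1. *Nonnegative schedules.* Let $\Lambda=(1-\beta)^2\max\{1-\beta,\alpha^{-2}\}$. For large $T$, and up to absolute constants, the best worst-case objective gaps of a weighted average of epoch iterates are
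$$
\Big(\frac{\Lambda L\sigma^2D^4}{nT^2}\Big)^{1/3}\ \ \text{(convex)},\qquad \frac{\Lambda L\sigma^2}{\mu^2nT^2}\ \ \text{(strongly convex)}.
$$
The convex lower bound allows arbitrarily large learning rates. The strongly convex one assumes $L/\mu\ge8/(1-\beta)$ and $\eta_t\le1/(4\mu)$, a range that contains that of [2]. Non-increasing schedules are limited to $\Lambda=(1-\beta)^2$, while a sawtooth of period three reaches $(1-\beta)^3$.

2. *Signed schedules.* Consider the last iterate for predetermined schedules with $|\eta_t|\le1/(2L)$, and let $\kappa=L/\mu\ge20$. For every fixed $\beta>1/2$, an exponential schedule with a negative ratio and periodic restarts gives error $\exp(-c_\beta\sqrt{T/\kappa})$. This is optimal up to the constant $c_\beta$. For $\beta\le1/2$ only polynomial rates are possible. The exponent $2$ of [2] is optimal when $\beta<1/2$ and $\kappa\ge20/(1-2\beta)$. We do not determine the exact exponent at $\beta=1/2$.

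**Related work.**

***Lower bounds for shuffling.*** Safran and Shamir [5] treated quadratics. Rajput, Gupta and Papailiopoulos [6] proved the $\Omega(1/(nT^2))$ bound, using asymmetric curvature to convert fluctuations within an epoch into drift. Our hard instance builds on that idea. Cha, Lee and Yun [7] obtained the sharp dependence on $\kappa$ and covered weighted averages and the convex case. Liu [8] recently proved matching convex bounds that include large steps.

All these lower bounds assume a constant step and no momentum; see also the survey [9]. Drori and Shamir [10] allow adaptive steps, but study SGD with independent noise and a stationarity criterion. At $\beta=0$, our Theorems 1 and 2 extend the large-$T$ rates in [6–8] to variable schedules. Our main subject is the interaction between the schedule and the anchor.

***Momentum and unusual schedules.*** Nonconvex guarantees for shuffling with momentum appear in [1, 11]. In federated learning, a momentum term frozen during local steps is known to reduce client drift [12, 13]. The factor $(1-\beta)^2$ in our upper bounds is an instance of that effect. Non-monotone steps accelerate gradient descent [14], and negative steps make gradient descent-ascent converge [15]. Richardson–Romberg extrapolation removes leading terms of the reshuffling bias [16]. Our signed schedule instead cancels entire epoch gradients and needs no higher-order smoothness.

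## 2 Shuffling Momentum Gradient Algorithm

Put $\theta:=1-\beta$. We use the method of [1, 2] without modification.

> **Algorithm 1 (SMG).** Given $\tilde w_0$, set $m_0=0$. For $t=1,\dots,T$:
>
> 1. Set $w_0^{(t)}=\tilde w_{t-1}$ and draw a permutation $\pi^{(t)}$ of $\{1,\dots,n\}$.
> 2. For $i=0,\dots,n-1$, compute $g_i^{(t)}=\nabla f(w_i^{(t)};\pi^{(t)}(i+1))$ and
> $$w_{i+1}^{(t)}=w_i^{(t)}-\frac{\eta_t}{n}\big(\beta m_{t-1}+\theta g_i^{(t)}\big).$$
> 3. Set $\tilde w_t=w_n^{(t)}$ and $m_t=\frac1n\sum_{i=0}^{n-1}g_i^{(t)}$.

An *output* is any point $\hat w$ in the convex hull of $\tilde w_0,\dots,\tilde w_T$. This covers the last iterate and the randomly selected iterate of [2].

As is common for momentum methods, we follow a shifted sequence. Set $\eta_{T+1}:=0$ and
$$
a_t:=\theta\eta_t+\beta\eta_{t+1},\qquad z_t:=\tilde w_t-\beta\eta_{t+1}m_t .
$$
Since $\tilde w_t=\tilde w_{t-1}-\eta_t(\beta m_{t-1}+\theta m_t)$, we have
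$$
z_t=z_{t-1}-a_tm_t,\qquad z_0=\tilde w_0,\qquad z_T=\tilde w_T.\tag{2}
$$

The shuffling error in $m_t$ scales with $\theta|\eta_t|$, whereas $m_t$ enters (2) with weight $a_t$. A schedule can therefore give large weights to accurate epochs and small weights to inaccurate ones. We use two such schedules.

**Sawtooth schedule.** Given $\omega\in(0,1]$ and $h_1\ge h_2\ge\dots>0$, the $j$-th block of three epochs has learning rates
$$
\omega^2h_j,\quad \omega h_j,\quad h_j.\tag{3}
$$

**Alternating exponential schedule.** For $\beta>1/2$, let $r:=\theta/\beta<1$ and $h:=(1-r)/(2L)$. Each block of $k+1$ epochs has learning rates
$$
0,\quad h,\quad -rh,\quad r^2h,\quad\dots,\quad(-r)^{k-1}h.\tag{4}
$$

In both cases, epochs after the last complete block have learning rate zero.

## 3 Technical Assumptions and Key Bounds

### 3.1 Technical Assumptions

Throughout, $n\ge3$, $T\ge3$, $\beta\in[0,1)$ and $L,\sigma,D>0$. Unless stated otherwise, the permutations are independent and uniform.

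**Assumption 1 (Smoothness and convexity).** Every $f(\cdot;i)$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (Minimizer).** Some minimizer $w_*$ of $F$ satisfies $\|\tilde w_0-w_*\|\le D$ and $\frac1n\sum_i\|\nabla f(w_*;i)\|^2\le\sigma^2$.

**Assumption 3 (Strong convexity).** The function $F-\frac\mu2\|\cdot\|^2$ is convex.

Let $\mathcal F_\mu$ be the class of problems, with their starting points, that satisfy these assumptions. The convex class is $\mathcal F_0$.

### 3.2 Basic Notations

For $\alpha\in[1,\infty]$, a schedule is *$\alpha$-admissible* if it is nonnegative and $\eta_t\le\alpha\eta_{t-1}$ for $2\le t\le T$. Thus $\alpha=1$ means non-increasing, and $\alpha=\infty$ requires only nonnegativity. Define
$$
\omega:=\max\{\sqrt\theta,1/\alpha\},\qquad\Lambda:=\theta^2\omega^2 .
$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

Let $\Delta_t:=F(\tilde w_t)-F(w_*)$. Let $D_i^{(t)}$ be the Bregman divergence of $f(\cdot;\pi^{(t)}(i+1))$. Set $B_0:=0$ and
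$$
B_t:=\frac1n\sum_{i=0}^{n-1}D_i^{(t)}(w_*,w_i^{(t)}),\qquad V_t:=\|z_t-w_*\|^2+\tfrac14\beta\eta_{t+1}B_t .
$$

### 3.3 Key Derivations

The first lemma refines [2, Lemma 1] and uses the same Bregman decomposition, which goes back to [3]. The products $\eta_t^3$ and $\eta_{t+1}\eta_t^2$ already occur in that lemma. We gain a factor $\theta$ and keep the two products separate.

**Lemma 1.** *For a problem in $\mathcal F_\mu$, $\mu\ge0$, and a predetermined schedule with $0\le\eta_t\le1/(4L)$,*
$$
\Big(1+\frac{\mu a_t}4\Big)\mathbb EV_t+a_t\mathbb E\Delta_t\le\mathbb EV_{t-1}+\frac{\theta^2L\sigma^2}{2n}\,a_t\eta_t^2\qquad(1\le t\le T).\tag{5}
$$

The sawtooth (3) is $\alpha$-admissible. In its $j$-th block, the three weights $a_t$ are at most $h_j$, $h_j$ and $(\theta+\omega^2)h_j\le2\omega^2h_j$. The last two are at least $\beta h_j$ and $\theta h_j$. Hence
$$
\sum_{t\in\text{block }j}a_t\ge h_j,\qquad\sum_{t\in\text{block }j}a_t\eta_t^2\le4\omega^2h_j^3.\tag{6}
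$$

**The hard instance.** Write $w=(x,y)\in\mathbb R^2$. Fix $X>0$ and $0<\lambda\le L/2$, and put $G:=LX/2$. Define
$$
K:=\Big\{v\in\mathbb R^2:\ v_1+\sqrt{G^2+v_2^2}\le G\Big\},\qquad \phi(w):=\max_{v\in K}\Big\{\langle v,w\rangle-\frac{\|v\|^2}L\Big\}.
$$
Let $s_1,\dots,s_n$ consist of $\lfloor n/2\rfloor$ entries $+1$, then $\lfloor n/2\rfloor$ entries $-1$, then one zero if $n$ is odd. Set
$$
f(w;i):=\psi(w)+\phi(w)+\sigma s_iy,\qquad\tilde w_0:=(X,0),\tag{7}
$$
with one of two choices of $\psi$:
$$
\text{(C)}\ \ \psi(w)=\lambda\int_0^x\min\{u,X\}\,du,\qquad\qquad\text{(S)}\ \ \psi(w)=\frac\lambda2\|w\|^2 .
$$

The function $\phi$ is convex and nonnegative, and $\phi(0)=0$. Its gradient is the projection of $Lw/2$ onto the closed convex set $K$, so $\phi$ is $(L/2)$-smooth. Thus $w_*=0$. For $X\le D$, variant (C) belongs to $\mathcal F_0$ and variant (S) to $\mathcal F_\lambda$. In both variants,
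$$
x\ge X/2\quad\Longrightarrow\quad F(w)-F(w_*)\ge\lambda X^2/8.\tag{8}
$$

Shuffling makes $y$ fluctuate, and $\phi$ converts these fluctuations into a push towards larger $x$. The next lemma shows that no schedule overcomes this push quickly.

**Lemma 2.** *There is an absolute constant $c_0\in(0,1/8]$ with the following property. Suppose that*
$$
\lambda\le\frac{\theta L}8,\qquad\lambda X^2\le c_0\frac{\theta\sigma^2}L,\qquad\lambda^2X^2\le c_0\frac{\theta^2\sigma^2}{nT},\qquad\lambda^3X^2\le c_0\frac{\Lambda L\sigma^2}{nT^2}.\tag{9}
$$
*Then, with probability at least $9/10$, the epoch iterates on (7) satisfy $\tilde x_t>X/2$ simultaneously for all $t\le T$ and all $\alpha$-admissible schedules. In variant (S), the schedules are also required to satisfy $\eta_t\le1/(4\lambda)$.*

Both lemmas are proved in Appendix B.

## 4 Theoretical Convergence Results

### 4.1 Convex Case: Main Result and Consequences

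**Theorem 1.** *Let $\varepsilon_T:=\big(\Lambda L\sigma^2D^4/(nT^2)\big)^{1/3}$.*

*(a) There is a two-dimensional problem in $\mathcal F_0$ on which, with probability at least $9/10$, every output of every $\alpha$-admissible schedule satisfies*
$$
F(\hat w)-F(w_*)\gtrsim\min\Big\{\varepsilon_T,\ \frac{\theta\sigma D}{\sqrt{nT}},\ \theta LD^2,\ \frac{\theta\sigma^2}L\Big\}.\tag{10}
$$

*(b) There is a sawtooth schedule with $\eta_t\le1/(4L)$ for which $\hat w=\sum_ta_t\tilde w_t/\sum_ta_t$ satisfies, on every problem in $\mathcal F_0$,*
$$
\mathbb E[F(\hat w)-F(w_*)]\lesssim LD^2/T+\varepsilon_T .
$$

*Proof.* For (a), use variant (C) with $X=D$. Choose $\lambda$ so that $\lambda D^2$ equals $c_0$ times the minimum in (10). Then (9) holds, and Lemma 2 and (8) give the claim.

For (b), use $J=\lfloor T/3\rfloor$ blocks with $h_j=h$. Summing (5) and applying (6) and Jensen's inequality gives
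$$
\mathbb E[F(\hat w)-F(w_*)]\le\frac{D^2}{Jh}+\frac{2\Lambda L\sigma^2h^2}n .
$$
Take $h=\min\{1/(4L),\,(nD^2/(\Lambda L\sigma^2J))^{1/3}\}$. ∎

**Corollary 1 (Optimal convex rate).** *Suppose $\varepsilon_T\le\theta LD^2$. Over all $\alpha$-admissible schedules with $\eta_t\le1/(2L)$ and all outputs, the best worst-case expected gap on $\mathcal F_0$ is $\asymp LD^2/T+\varepsilon_T$. If also $\varepsilon_T\ge LD^2/T$, the same holds without any bound on $\eta_t$. Both conditions on $\varepsilon_T$ hold for all large $T$.*

*Proof.* The upper bound is Theorem 1(b). For the lower bound, observe that
$$
\varepsilon_T^3=\frac{LD^2}T\cdot\frac{\Lambda\sigma^2D^2}{nT}=\Big(\frac{LD^2}T\Big)^2\frac{\Lambda\sigma^2}{nL}.
$$
If $\varepsilon_T\ge LD^2/T$, these identities and $\Lambda\le\theta^2$ show that $\varepsilon_T$ is the minimum in (10).

Otherwise, use variant (C) with $X=D$ and $\lambda=L/(2T)$. Every point of $K$ has $v_1\le0$, so every component gradient has first coordinate at most $\lambda D$. An epoch therefore lowers $x$ by at most $D/(4T)$, and (8) gives a gap of at least $LD^2/(16T)$. ∎

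**Remark 1 (Adaptive schedules).** A single event in Lemma 2 serves all schedules. The resulting lower bounds therefore apply to any rule that selects admissible epoch learning rates, even one that knows the objective and all the permutations in advance.

### 4.2 Strongly Convex Case: Main Result and Consequences

**Theorem 2.** *Let $0<\mu\le L$ and $\kappa=L/\mu$.*

*(a) Suppose $T\ge\kappa\ge8/\theta$. There is a two-dimensional problem in $\mathcal F_\mu$ on which, with probability at least $9/10$, every output of every $\alpha$-admissible schedule with $\eta_t\le1/(4\mu)$ satisfies*
$$
F(\hat w)-F(w_*)\ge\frac\mu2\|\hat w-w_*\|^2\gtrsim\min\Big\{\frac{\Lambda L\sigma^2}{\mu^2nT^2},\ \mu D^2\Big\}.
$$

*(b) The sawtooth with $h_j=12/(\mu(j+48\kappa))$ has a weighted-average output such that, on every problem in $\mathcal F_\mu$,*
$$
\mathbb E[F(\hat w)-F(w_*)]+\mu\,\mathbb E\|\tilde w_T-w_*\|^2\lesssim\frac{\mu D^2\kappa^3}{T^3}+\frac{\Lambda L\sigma^2}{\mu^2nT^2}.
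$$

*Proof.* For (a), use variant (S) with $\lambda=\mu$. Choose $X$ so that $\mu X^2$ equals $c_0$ times the displayed minimum. Then $X\le D$, and (9) follows from $T\ge\kappa\ge8/\theta$ and $\Lambda\le\theta^2$. Lemma 2 gives $\|\hat w-w_*\|\ge X/2$.

For (b), let $J=\lfloor T/3\rfloor$. Since $h_j\le1/(4L)$, we have $1+\mu a_t/4\le17/16$. Chaining the three inequalities (5) of block $j$ and using (6) gives
$$
\Big(1+\frac{\mu h_j}4\Big)\mathbb EV_{3j}+\sum_{t\in\text{block }j}a_t\mathbb E\Delta_t\le\mathbb EV_{3j-3}+\frac{3\Lambda L\sigma^2h_j^3}n .
$$
Multiply by $W_j:=u(u+1)(u+2)$, where $u=j+48\kappa$. We have $W_j(1+\mu h_j/4)=W_{j+1}$ and $W_jh_j^3\lesssim\mu^{-3}$. Summing over $j$ yields
$$
W_{J+1}\mathbb EV_{3J}+\sum_{j=1}^JW_j\sum_{t\in\text{block }j}a_t\mathbb E\Delta_t\lesssim\kappa^3D^2+\frac{\Lambda L\sigma^2J}{\mu^3n}.
$$
Here $W_{J+1}\ge J^3$ and $V_{3J}=\|\tilde w_T-w_*\|^2$. The weights $W_ja_t$ sum to at least $\sum_jW_jh_j\ge4J^3/\mu$. Averaging the iterates with these weights proves the claim. ∎

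**Corollary 2 (The cost of the growth condition).** *Let $\kappa\ge8/(1-\beta)$ and let $T$ be sufficiently large. Among $\alpha$-admissible schedules with $\eta_t\le1/(4\mu)$, the best worst-case expected gap on $\mathcal F_\mu$ is*
$$
\asymp\ \frac{L\sigma^2}{\mu^2nT^2}\times\begin{cases}(1-\beta)^2/\alpha^2,&1\le\alpha\le(1-\beta)^{-1/2},\\[2pt](1-\beta)^3,&\alpha\ge(1-\beta)^{-1/2}.\end{cases}
$$

*Proof.* For large $T$, both bounds in Theorem 2 reduce to the $T^{-2}$ term. ∎

The constant, exponential, diminishing and cosine schedules discussed in [2] are non-increasing. Under the conditions of Corollary 2, they lose a factor of order at least $1/(1-\beta)$, however they are tuned.

**Remark 2 (Other orders).** Lemmas 1 and 2 use only that each permutation is uniform, so Theorems 1 and 2 also hold for single shuffling. They hold for the worst fixed order with $n$ replaced by $1$ in the bounds, as explained at the end of Appendix B.

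### 4.3 Signed Learning Rates: A Threshold at One Half

With nonnegative learning rates we always have $a_t\ge\theta\eta_t$, so an inaccurate epoch cannot be discarded. With signs allowed, $a_t=0$ whenever $\beta\eta_{t+1}=-\theta\eta_t$. Such a chain of cancellations dies out exactly when $\beta>1/2$. Define
$$
\mathcal E_T:=\inf_{\eta_1,\dots,\eta_T\in[-\frac1{2L},\frac1{2L}]}\ \sup_{\mathcal F_\mu}\ \mathbb E\|\tilde w_T-w_*\|^2 .
$$
The schedule is now fixed in advance, although it may depend on $n,\beta,L,\mu,\sigma,D$ and $T$.

**Theorem 3.** *Fix $n,\beta,L,\mu,\sigma,D$ with $\mu>0$ and $\kappa\ge20$. The following hold for all sufficiently large $T$.*

*(a) If $\beta>1/2$, there are constants $c_\beta,C_\beta>0$ depending only on $\beta$ such that*
$$
\exp\big(-C_\beta\sqrt{T/\kappa}\big)\le\mathcal E_T\le\exp\big(-c_\beta\sqrt{T/\kappa}\big).
$$
*Schedule (4) attains the upper bound for every sequence of permutations.*

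*(b) If $\beta\le1/2$, then $cT^{-3}\le\mathcal E_T\le CT^{-2}$.*

*(c) If $\beta<1/2$ and $\kappa\ge20/(1-2\beta)$, then $cT^{-2}\le\mathcal E_T\le CT^{-2}$.*

*In (b) and (c), the constants $c,C>0$ may depend on the fixed parameters.*

*Proof of the upper bounds.* Theorem 2(b) covers (b) and (c).

For (a), consider a block of (4) that starts at $w$ and ends at $w^+$. Its first epoch does not move and produces the anchor $\nabla F(w)$. Every epoch of the block other than the first and the last has $a_t=0$. If $m$ is the last epoch's average gradient, then
$$
w^+=w-\beta h\nabla F(w)+\beta h(-r)^km .
$$

Let $M$ be the largest distance to $w_*$ of any iterate in the block. In each of its epochs, the gradient norms average at most $LM+\sigma$. Also $\sum|\eta_t|\le1/(2L)$ over the block. Hence $M\le\|w-w_*\|+(LM+\sigma)/(2L)$. Since $\nabla F(w_*)=0$, it follows that
$$
\|m\|\le LM\le2L\|w-w_*\|+\sigma .
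$$

A gradient step of size $\beta h\le1/L$ contracts the distance to $w_*$ by the factor $1-\beta h\mu$. If $r^k\le1/(4\kappa)$, we obtain
$$
\|w^+-w_*\|\le(1-\beta h\mu/2)\|w-w_*\|+\beta hr^k\sigma .
$$
As $\beta h\mu/2=(2\beta-1)/(4\kappa)$, iterating gives
$$
\|\tilde w_T-w_*\|\le D\exp\Big(-\frac{2\beta-1}{4\kappa}\Big\lfloor\frac T{k+1}\Big\rfloor\Big)+\frac{2\sigma r^k}\mu .
$$
Take $k=\lceil\sqrt{T/\kappa}\rceil$. ∎

The lower bounds are proved in Appendix C.

**Remark 3 (Interpretation).** Schedule (4) makes SMG imitate gradient descent. Part (a) shows that the logarithmic overhead of this imitation cannot be avoided: as $\varepsilon\to0$, accuracy $\varepsilon$ takes $\Theta_\beta(\kappa\log^2(1/\varepsilon))$ epochs. In particular, no fixed $\beta<1$ gives a linear worst-case rate in the setting of Theorem 3.

## 5 Conclusions

For a fixed momentum weight, and in the regimes of Theorems 1 and 2, nonnegative schedules cannot improve the powers of $n$ and $T$ obtained in [2]. The optimal error nevertheless decreases with both $\beta$ and $\alpha$, through the factor $(1-\beta)^2\max\{1-\beta,\alpha^{-2}\}$. In the setting of Theorem 3, signed schedules give a superpolynomial rate if and only if $\beta>1/2$.

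Three questions remain open. The first is the exponent for signed schedules at $\beta=1/2$. The second is the dependence on $n$ in Theorem 3(c). The third is the effect of varying the learning rate within an epoch.

## Appendix A. Technical Lemmas

### A.1 Gradients of the hard instance

**Lemma 3.** *Write $\nabla\phi(x,y)=(-p,q)$. Then*
$$
p\ge0,\qquad|q|\le\sqrt{2Gp+p^2},\qquad\frac L2|y|\le|q|\Big(2+\frac{\max\{x,0\}}X\Big).
$$

*Proof.* The first two statements express $(-p,q)\in K$. If $Lw/2\in K$, then $Ly/2=q$. Otherwise $Lw/2-(-p,q)$ is a nonnegative multiple of the outward normal $(1,q/(G+p))$. The first coordinate shows that the multiple is $Lx/2+p$. Therefore
$$
\frac L2y=q\Big(1+\frac{Lx/2+p}{G+p}\Big),
$$
and the fraction lies between $0$ and $1+\max\{x,0\}/X$. ∎

### A.2 Fluctuations forced by a permutation

For $\nu\ge0$, let $R_\nu(\pi)$ be the infimum of $\frac1n\sum_{i=0}^{n-1}|Y_i|$ over all real $Y_i,v_i,b$ satisfying
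$$
s_{\pi(i)}=Y_{i-1}-Y_i+v_i+b\quad(1\le i\le n-1),\qquad\frac1n\sum_{i=1}^{n-1}|v_i|\le\nu.\tag{11}
$$
In our application, $Y$ is the rescaled $y$-coordinate, $v$ is the restoring force and $b$ comes from the anchor.

**Lemma 4.** *Let $\nu\le1/6$.*

1. *Every permutation satisfies $R_\nu(\pi)\ge1/12$.*
2. *A uniform permutation satisfies $\mathbb E[1/R_\nu(\pi)]\lesssim\nu+n^{-1/2}$.*
3. *The identity permutation satisfies $R_\nu(\pi)\gtrsim n$.*

We use Erdős's form of the Littlewood–Offord inequality [17]. If $|d_1|,\dots,|d_N|\ge1$ and the signs are independent and uniform, then $\sum\pm d_i$ lies in any given open interval of length $2$ with probability at most $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$.

*Proof.* **Part 1.** For every $b$ we have $\sum_{i<n}|s_{\pi(i)}-b|\ge n/3$. For $n\ge4$, this holds because these entries contain $\lfloor n/2\rfloor-1$ disjoint pairs $\{+1,-1\}$. For $n=3$, they are two distinct integers. Thus (11) gives $2R_\nu+\nu\ge1/3$.

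**Part 2.** Let $\chi$ be supported in $\{1,\dots,n-1\}$, with $\sum_i\chi(i)=0$. Summation by parts in (11) gives
$$
\sum_i\chi(i)s_{\pi(i)}=\sum_{i=0}^{n-1}\big(\chi(i+1)-\chi(i)\big)Y_i+\sum_i\chi(i)v_i.\tag{12}
$$

Put $\xi:=\nu+n^{-1/2}$. By Part 1 we may assume $\xi\le1/64$. Fix $\varrho\in[1,1/\xi]$ and let $k:=\lfloor\varrho/(64\xi)\rfloor\ge1$. Then $k\asymp\varrho/\xi$, $k\nu\le\varrho$ and $64k\le n$.

With $\Psi(i):=\max\{1-|i-k|/k,0\}$ and $M:=\lfloor n/(16k)\rfloor$, define
$$
Z_j:=\sum_{i=1}^{2k-1}\Psi(i)\big(s_{\pi(4kj+i)}-s_{\pi(4kj+2k+i)}\big),\qquad0\le j<4M .
$$
These sums use disjoint windows of length $4k$. If $R_\nu<\varrho$, applying (12) to each window gives
$$
\sum_j|Z_j|\le n(\varrho/k+\nu)\le64M\varrho .
$$
Split the windows into $M$ consecutive groups of four. In at least half of the groups, all four values $|Z_j|$ are then at most $128\varrho$. By Markov's inequality and exchangeability,
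$$
\mathbb P(R_\nu<\varrho)\le2\,\mathbb P\big(|Z_0|,\dots,|Z_3|\le128\varrho\big).\tag{13}
$$

Fix $j\le3$ and condition on the signs in the earlier windows. At least $k$ pairs in $Z_j$ have $\Psi(i)\ge1/2$. Reveal $k$ of them one at a time. At most $16k\le n/4$ positions are ever revealed, and $n\ge64$. So each pair equals $\{+1,-1\}$ with conditional probability at least $2(\frac14-\frac1{2n})^2\ge\frac19$. The number $N$ of such pairs therefore stochastically dominates a $\mathrm{Bin}(k,1/9)$ variable, which gives $\mathbb E[1/(N+1)]\le9/k$.

Given everything except the order within these $N$ pairs, their orientations are independent and uniform. Their coefficients in $Z_j$ are $2\Psi(i)\ge1$. The inequalities of Erdős and Jensen yield
$$
\mathbb P\big(|Z_j|\le128\varrho\ \big|\ \text{earlier windows}\big)\lesssim\varrho/\sqrt k .
$$
By (13), $\mathbb P(R_\nu<\varrho)\lesssim\varrho^4/k^2\lesssim\varrho^2\xi^2$ for $1\le\varrho\le1/\xi$. Splitting the following integral at $1$ and $1/\xi$, we conclude that
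$$
\mathbb E[1/R_\nu]=\int_{1/12}^\infty\mathbb P(R_\nu<\varrho)\,\frac{d\varrho}{\varrho^2}\lesssim\xi^2+\xi+\xi\lesssim\xi .
$$

**Part 3.** For $n=3$, use Part 1. For $n\ge4$, take $k=\lfloor n/4\rfloor\ge n/7$ and $\chi(i)=\Psi(i)-\Psi(i-\lfloor n/2\rfloor)$ in (12). This gives $2k\le n(R_\nu/k+\nu)$, so $R_\nu\ge k(2/7-1/6)$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

We omit the superscript $(t)$ and write $g_i^*:=\nabla f(w_*;\pi(i+1))$. The Bregman divergence of a convex $L$-smooth function $f$ satisfies
$$
\frac1{2L}\|\nabla f(u)-\nabla f(w)\|^2\le D_f(u,w)\le\frac L2\|u-w\|^2 .
$$
Together with $\sum_ig_i^*=0$ and Cauchy–Schwarz, this gives
$$
\|m_t\|^2\le2LB_t,\qquad\Big\|\frac1n\sum_{j\ge i}(g_j-g_j^*)\Big\|^2\le2LB_t.\tag{14}
$$

Since $z_{t-1}=\tilde w_t+\theta\eta_tm_t$ and $z_t=\tilde w_t-\beta\eta_{t+1}m_t$,
$$
\|z_t-w_*\|^2-\|z_{t-1}-w_*\|^2\le-2a_t\langle m_t,\tilde w_t-w_*\rangle+\beta^2\eta_{t+1}^2\|m_t\|^2 .\tag{15}
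$$
The last term is at most $\frac12\beta\eta_{t+1}B_t$. By the definition of the Bregman divergence,
$$
\langle m_t,\tilde w_t-w_*\rangle=\Delta_t+B_t-\frac1n\sum_iD_i(\tilde w_t,w_i).
$$

To bound the final sum, write
$$
w_i-\tilde w_t=\eta_t\Big[\beta\,\frac{n-i}nm_{t-1}+\frac\theta n\sum_{j\ge i}(g_j-g_j^*)\Big]+\frac{\theta\eta_t}n\sum_{j\ge i}g_j^* .
$$
Let $N_t:=\frac1n\sum_i\|\frac1n\sum_{j\ge i}g_j^*\|^2$. Convexity of the squared norm and (14) give
$$
\frac1n\sum_iD_i(\tilde w_t,w_i)\le2L^2\eta_t^2(\beta B_{t-1}+\theta B_t)+L\theta^2\eta_t^2N_t .
$$
Substituting into (15) and using $4L^2a_t\eta_t\le1/4$, we obtain
$$
V_t\le V_{t-1}-a_t(2\Delta_t+B_t)+2L\theta^2a_t\eta_t^2N_t.\tag{16}
$$

Strong convexity, (14) and $\eta_{t+1}\le1/(4L)$ give
$$
\mu V_t\le2\mu\|\tilde w_t-w_*\|^2+\frac{5\mu}{16L}B_t\le4(\Delta_t+B_t).
$$
Finally, the variance formula for sampling without replacement [3, Lemma 1] gives $\mathbb E\|\sum_{j\ge i}g_j^*\|^2\le\frac{i(n-i)}{n-1}\sigma^2$. Hence $\mathbb EN_t\le\frac{n+1}{6n^2}\sigma^2\le\frac{\sigma^2}{4n}$. Inserting these two bounds into (16) proves (5). ∎

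### B.2 Proof of Lemma 2

Fix the permutations and a schedule allowed by the lemma. Steps 1–3 are deterministic.

Put $u_t:=4\lambda\eta_t$. Let $\bar p_t$ and $\bar q_t$ be the averages of $p$ and $|q|$ over $w_0^{(t)},\dots,w_{n-1}^{(t)}$. Call epoch $t$ *productive* if $\tilde x_t<\min\{\tilde x_{t-1},X\}$.

**Step 1: locating the iterates.** Let $t$ be productive, and let $t'\in\{t-1,t\}$ with $t'\ge1$. We claim that all iterates of epoch $t'$ satisfy
$$
\partial_x\psi\le4\lambda X,\qquad x\le X(4+u_t+u_{t'}),\qquad|\partial_y\psi|\le6|q|.\tag{17}
$$

In variant (C), $\partial_x\psi\le\lambda X$ and $\partial_y\psi=0$ everywhere. Since $p\ge0$, an inner step of any epoch $j$ lowers $x$ by at most $\eta_j\lambda X/n$. Working backwards from $\tilde x_t<X$ gives (17).

In variant (S), let $M_j:=\max_{0\le i\le n}x_i^{(j)}$ and $M_0:=X$. We show by induction that $0<M_j\le2\tilde x_j$. The hypothesis gives $0<M_{j-1}\le2\tilde x_{j-1}\le2M_j$. So the anchor and all gradients used in epoch $j$ have first coordinate at most $2\lambda M_j$. As $\eta_j\le1/(4\lambda)$, each inner step lowers $x$ by at most $M_j/(2n)$. Hence $\tilde x_j\ge M_j/2$, which completes the induction.

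For productive $t$ we obtain $M_t\le2X$ and $M_{t-1}\le4X$. This gives the first two bounds in (17). Lemma 3 then gives $\lambda|y|\le\frac L2|y|\le6|q|$.

**Step 2: a productive epoch requires a small push.** For productive $t\ge2$, (17) yields
$$
0<\tilde x_{t-1}-\tilde x_t\le\eta_t\big(4\lambda X-\beta\bar p_{t-1}-\theta\bar p_t\big).
$$
For $t=1$, the right-hand side is replaced by $\theta\eta_1(4\lambda X-\bar p_1)$. In either case $u_t>0$, and the decrease is at most $Xu_t$.

Choose $(t',\vartheta,\bar\alpha)$ as follows.

- If $\omega^2\le2\theta$, take $(t,\theta,1)$.
- If $\omega^2>2\theta$, then $\beta>1/2$ and $\omega=1/\alpha$. Take $(\max\{t-1,1\},1/2,\alpha)$.

In both cases,
$$
\bar p_{t'}\le\frac{4\lambda X}\vartheta,\qquad u_t\le\bar\alpha u_{t'},\qquad\vartheta\ge\theta,\qquad\frac{\bar\alpha}{\sqrt\vartheta}\le\frac{\sqrt2}\omega.\tag{18}
$$
The condition $\lambda\le\theta L/8$ gives $\bar p_{t'}\le G$. Since $p\mapsto\sqrt{2Gp+p^2}$ is concave, Lemma 3 implies
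$$
\bar q_{t'}\le\sqrt{3G\bar p_{t'}}\le X\sqrt{6L\lambda/\vartheta}.\tag{19}
$$

**Step 3: a small push requires a small learning rate.** Set
$$
\nu:=\frac{7X}\sigma\sqrt{\frac{6L\lambda}\theta}.
$$
By (9), $\nu\le7\sqrt{6c_0}$, which is at most $1/6$ for small $c_0$.

The update of $y$ in epoch $t'$ has the form (11), with
$$
Y_i=\frac{n\,y_i}{\theta\eta_{t'}\sigma},\qquad v_i=-\frac{(q+\partial_y\psi)(w_{i-1})}\sigma,\qquad b=-\frac{\beta\,(m_{t'-1})_y}{\theta\sigma}.
$$
The constraint on $v$ follows from (17) and (19). By Lemma 3 and (17), the average of $|y_i|$ is at most $2\bar q_{t'}(6+u_t+u_{t'})/L$. Therefore
$$
R_\nu(\pi^{(t')})\le\frac{8n\lambda\bar q_{t'}}{\theta\sigma L}\cdot\frac{6+u_t+u_{t'}}{u_{t'}}\le\frac{8n\lambda\bar q_{t'}}{\theta\sigma L}\cdot\frac{8\bar\alpha}{\min\{u_t,1\}},
$$
where the last step uses $u_t\le\bar\alpha u_{t'}$ and $\bar\alpha\ge1$. With (18), (19) and $64\sqrt{12}<222$, this becomes
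$$
\min\{u_t,1\}\le\frac{222\,n\lambda^{3/2}X}{\sigma\sqrt{\Lambda L}}\cdot\frac1{R_\nu(\pi^{(t')})}.\tag{20}
$$

**Step 4: summing over epochs.** The sequence $\min\{\tilde x_t,X\}$ starts at $X$. It decreases only in productive epochs, and then by at most $Xu_t$. If some $\tilde x_t\le X/2$, the sum of $u_t$ over productive epochs is at least $1/2$. The same then holds for the sum of $\min\{u_t,1\}$.

Each epoch serves as $t'$ at most twice, so (20) forces
$$
S:=\frac{444\,n\lambda^{3/2}X}{\sigma\sqrt{\Lambda L}}\sum_{t=1}^T\frac1{R_\nu(\pi^{(t)})}\ge\frac12 .
$$
The variable $S$ does not depend on the schedule. By Lemma 4, (9) and $\sqrt{\Lambda\theta}\ge\theta^2$,
$$
\mathbb ES\lesssim\frac{T\sqrt n\,\lambda^{3/2}X}{\sigma\sqrt{\Lambda L}}+\frac{Tn\lambda^2X^2}{\sigma^2\sqrt{\Lambda\theta}}\le\sqrt{c_0}+c_0 .
$$
For sufficiently small $c_0$, Markov's inequality gives $\mathbb P(S\ge1/2)\le1/10$. ∎

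**Fixed orders.** For any order, $\sum_jg_j^*=0$ implies $\|\frac1n\sum_{j\ge i}g_j^*\|\le\sigma/2$. Thus $N_t\le\sigma^2/4$, and (5) holds with $n$ replaced by $1$. For the identity order, Part 3 of Lemma 4 gives $S\lesssim T\lambda^{3/2}X/(\sigma\sqrt{\Lambda L})$. So Lemma 2 holds deterministically with $n$ replaced by $1$ in (9). This completes the justification of Remark 2.

## Appendix C. Proof of the Lower Bounds in Theorem 3

Divide the losses by $\mu$ and multiply the learning rates by $\mu$, which leaves the iterates unchanged. We may then assume $\mu=1$ and $|\eta_t|\le\bar\eta:=1/(2\kappa)\le1/40$. We keep the symbol $\sigma$ for the rescaled noise level. All instances below are one-dimensional, with $F(x)=x^2/2$ and $\tilde x_0=D$.

### C.1 The epoch recursion for quadratics

Consider components $\frac12\lambda_ix^2+c_ix$ with $\lambda_i\ge0$, $\frac1n\sum_i\lambda_i=1$ and $\sum_ic_i=0$. Number them in the order in which epoch $t$ visits them, and put
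$$
\rho_{j:i}:=\prod_{l=j}^i(1-\theta\eta_t\lambda_l/n)\in[1-2\bar\eta,\,1+2\bar\eta].
$$
Empty products equal $1$. The inner iterates are
$$
x_i=\rho_{1:i}\,\tilde x_{t-1}-\frac{\eta_t}n\sum_{j=1}^i\rho_{j+1:i}\,(\beta m_{t-1}+\theta c_j).
$$
Hence $m_t=\frac1n\sum_i\lambda_ix_{i-1}=A_t\tilde x_{t-1}-A_t'\beta\eta_tm_{t-1}+\eta_t\zeta_t$, where $A_t,A_t'\in[0,2]$ and
$$
\zeta_t=-\frac\theta{n^2}\sum_{j<i}c_j\lambda_i\,\rho_{j+1:i-1}.\tag{21}
$$
Substituting $\tilde x_{t-1}=z_{t-1}+\beta\eta_tm_{t-1}$ and $E_t:=\beta(A_t-A_t')$ gives
$$
m_t=A_tz_{t-1}+E_t\eta_tm_{t-1}+\eta_t\zeta_t,\qquad|A_t|\le2,\quad|E_t|\le2\beta.\tag{22}
$$
The triple $(A_t,E_t,\zeta_t)$ depends only on $\eta_t$ and $\pi^{(t)}$.

### C.2 Parts (a) and (b)

Take $f(x;i)=x^2/2+\sigma s_ix$. Then $A_t$ and $E_t$ are deterministic, and the $\zeta_t$ are independent and centered.

By (21), $\zeta_t=-\theta\sigma n^{-2}\sum_js_{\pi(j)}d_j$ for deterministic numbers with $d_j-d_{j+1}\ge1/2$. If $\bar d$ is their mean, then
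$$
\mathbb E\zeta_t^2=\frac{\theta^2\sigma^2}{n^4}\cdot\frac{\sum_is_i^2}{n-1}\sum_j(d_j-\bar d)^2\ge\frac{\theta^2\sigma^2}{n^4}\cdot\frac{n(n^2-1)}{48}\ge\frac{\theta^2\sigma^2}{64n}.
$$

Define deterministic sequences backwards by $P_T=1$, $Q_{T+1}=E_{T+1}=0$ and
$$
Q_t=-a_tP_t+E_{t+1}\eta_{t+1}Q_{t+1},\qquad P_{t-1}=P_t+A_tQ_t.\tag{23}
$$
By (2) and (22), the quantity $P_tz_t+E_{t+1}\eta_{t+1}Q_{t+1}m_t$ changes by $\eta_tQ_t\zeta_t$ in epoch $t$. Thus $\tilde x_T=P_0D+\sum_t\eta_tQ_t\zeta_t$, and
$$
\mathbb E\tilde x_T^2\ge\min\Big\{D^2,\frac{\theta^2\sigma^2}{64n}\Big\}\,\delta_*^2,\qquad\delta_*^2:=P_0^2+\sum_t(\eta_tQ_t)^2.\tag{24}
$$

Suppose that $\delta_*\le\delta$. Then (23) implies
$$
\sum_t(\eta_ta_tP_t)^2\le4\delta^2,\qquad|P_{t-1}-P_t|\le2|a_tP_t|+4\delta .
$$
For a level $\ell\in[16\delta,1/2]$, let $t_0$ be the largest index with $|P_{t_0}|<\ell$. It exists because $|P_0|\le\delta$, and $t_0<T$. For $t>t_0$,
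$$
|P_{t-1}|\ge|P_t|\,(1-2|a_t|-4\delta/\ell).
$$
Using $1-u\ge e^{-2u}$ on $[0,1/2]$, we obtain
$$
\log\frac1\ell\le4\sum_{t>t_0}|a_t|+\frac{8T\delta}\ell,\qquad\sum_{t>t_0}(\eta_ta_t)^2\le\frac{4\delta^2}{\ell^2}.\tag{25}
$$

**Part (b).** Let $\beta\le1/2$, $\delta=10^{-4}T^{-3/2}$ and $\ell=1/2$. The first inequality in (25) gives $\sum_{t>t_0}|a_t|\ge1/21$, so $\sum_{t>t_0}a_t^2\ge1/(441T)$.

On the other hand,
$$
2\theta\eta_ta_t=a_t^2+\theta^2\eta_t^2-\beta^2\eta_{t+1}^2 .
$$
Sum this identity over $t>t_0$, using $\theta\ge\beta$ and $\eta_{T+1}=0$. With the second inequality in (25), this gives
$$
\sum_{t>t_0}a_t^2\le2\sum_{t>t_0}|\eta_ta_t|\le8\sqrt T\,\delta<\frac1{441T}.
$$
This is a contradiction. So $\delta_*>10^{-4}T^{-3/2}$, and (24) proves (b).

**Part (a).** Let $\beta>1/2$ and $r=\theta/\beta\in(0,1)$. Put
$$
c_r:=\frac{\log(2/r)}{1-r},\qquad\tau:=\exp\big(-\sqrt{c_rT/\kappa}\big),\qquad\delta:=\tau^{10},\qquad\ell:=\tau^5 .
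$$
For large $T$ we have $\ell\in[16\delta,1/2]$, and (25) gives $|\eta_ta_t|\le2\tau^5$ for $t>t_0$.

Call an index $t\in(t_0,T]$ *large* if $|\eta_t|\ge\tau^2$. For a large index,
$$
\Big|\frac{\eta_{t+1}}{\eta_t}+r\Big|=\frac{|\eta_ta_t|}{\beta\eta_t^2}\le4\tau .
$$
Once $T$ is sufficiently large, this implies $r/2\le|\eta_{t+1}/\eta_t|\le(1+r)/2$. Consider a maximal run of consecutive large indices.

- By the upper bound on the ratio, the sum of $|\eta_t|$ over the run is at most $2\bar\eta/(1-r)=1/(\kappa(1-r))$.
- By the lower bound, a run that contains an index with $|\eta_t|\ge\tau$ has length at least $\log(1/\tau)/\log(2/r)$, since the learning rate must fall below $\tau^2$ for the run to end.

There are thus at most $T\log(2/r)/\log(1/\tau)$ runs containing an index with $|\eta_t|\ge\tau$. Every index $t>t_0$ outside these runs has $|\eta_t|<\tau$. Consequently,
$$
\sum_{t>t_0}|a_t|\le\sum_{t>t_0}|\eta_t|\le\frac{c_rT}{\kappa\log(1/\tau)}+T\tau=\log\frac1\tau+T\tau .
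$$
The first inequality in (25) now gives
$$
5\log(1/\tau)\le4\log(1/\tau)+4T\tau+8T\tau^5,
$$
which fails for large $T$. Hence $\delta_*>\exp(-10\sqrt{c_rT/\kappa})$ for every schedule, and (24) proves (a). ∎

### C.3 Part (c)

Let $\gamma:=1-2\beta>0$, so that $\bar\eta\le\gamma/40$. With $\lambda:=n/(n-1)$, take
$$
f(x;1)=\sigma x,\qquad f(x;i)=\frac\lambda2x^2-\frac\sigma{n-1}x\quad(i\ge2).
$$
This problem satisfies Assumptions 1–3.

**The mean of $\zeta_t$.** Put $\rho:=1-\theta\eta_t\lambda/n$. If the component at position $j$ is followed by $N$ quadratic components, then $\sum_{i>j}\lambda_i\rho_{j+1:i-1}=\lambda\sum_{l=0}^{N-1}\rho^l$. For the linear component, $N$ is uniform on $\{0,\dots,n-1\}$. For the quadratic components, $N$ takes each of the values $0,\dots,n-2$ once. So (21) gives
$$
\mathbb E\zeta_t=-\frac{\theta\sigma\lambda}{n^2}\sum_{l=0}^{n-2}\Big(\frac{n-1-l}n-\frac{n-2-l}{n-1}\Big)\rho^l=-\frac{\theta\sigma\lambda}{n^2}\sum_{l=0}^{n-2}\frac{l+1}{n(n-1)}\,\rho^l .
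$$
The coefficients in the last sum are positive and add up to $1/2$. With $b:=\theta\sigma\lambda/(2n^2)$, we get $|\mathbb E\zeta_t+b|\le2\bar\eta b$.

**A slowly decreasing potential.** Define $\Phi_t:=\mathbb Ez_t+b\eta_{t+1}^2/4$. We prove by induction that
$$
\Phi_t>0,\qquad|\mathbb Em_t|\le6\Phi_t+2b\bar\eta.\tag{26}
$$
This holds at $t=0$, since $\Phi_0\ge D$ and $m_0=0$.

Assume (26) at $t-1$. The coefficients in (22) are independent of $(z_{t-1},m_{t-1})$, and $|E_t|\le1$. Taking expectations gives
$$
|\mathbb Em_t+b\eta_t|\le3\Phi_{t-1}+5b\bar\eta|\eta_t|.\tag{27}
$$
Let $u:=\max\{|\eta_t|,|\eta_{t+1}|\}$, so that $|a_t|\le u$. From $2|\eta_t\eta_{t+1}|\le\eta_t^2+\eta_{t+1}^2$,
$$
a_t\eta_t+\frac{\eta_{t+1}^2-\eta_t^2}4\ge\frac\gamma4\big(3\eta_t^2+\eta_{t+1}^2\big)\ge\frac{\gamma u^2}4 .
$$
Combining this with (2), (27) and $5\bar\eta\le\gamma/8$ yields
$$
\Phi_t-\Phi_{t-1}\ge\frac{b\gamma}8u^2-3u\Phi_{t-1}.\tag{28}
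$$
Since $u\le1/40$, we have $\Phi_t\ge\Phi_{t-1}/2>0$. Together with (27), this proves (26) at $t$.

Minimizing the right-hand side of (28) over $u$ gives $\Phi_{t-1}-\Phi_t\le18\Phi_{t-1}^2/(b\gamma)$. Using $\Phi_t\ge\Phi_{t-1}/2$ again,
$$
\frac1{\Phi_t}-\frac1{\Phi_{t-1}}\le\frac{36}{b\gamma}.
$$
Finally $\Phi_T=\mathbb E\tilde x_T$, so every schedule satisfies
$$
\mathbb E\tilde x_T^2\ge\Phi_T^2\ge\Big(\frac1D+\frac{36T}{b\gamma}\Big)^{-2}.
$$
This proves (c). ∎
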